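# Mean-field networks with infinite-dimensional input: a sharp smoothness threshold for beating the Monte Carlo rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Particle methods approximate the KL-regularized optimum of a mean-field two-layer network by $M$ neurons, with output error $O(M^{-1/2})$. We determine how far this rate can be improved when the input is infinite-dimensional. The Gaussian prior has eigenvalues of order $k^{-2}$, the regularization is fixed, and the error is uniform over an input ellipsoid of smoothness $\gamma>-1/2$. The answer changes abruptly at Gevrey order $\gamma+5/2$ of the activation. For each larger order, we construct arbitrarily small smooth perturbations of $\tanh$ for which every network of width $M$, with any weights and any continuous activations, has error at least $M^{-1/2-o(1)}$. This holds for every data distribution whose optimal predictor is nonzero at the origin. For every activation of smaller order, networks with free output weights achieve $M^{-(4+2\gamma)+o(1)}$, and this exponent is optimal under a nondegeneracy condition. Networks in the mean-field normalization have the same threshold, and they attain the optimal exponent below order $\gamma+3/2$, which includes $\tanh$.

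## 1 Introduction

Regression on curves and other functional data leads to neural networks whose neurons have parameters in a Hilbert space. Nishikawa et al. (2022) gave a global optimization theory for such networks in the mean-field regime. They minimize a KL-regularized risk over distributions of neurons, using infinite-dimensional versions of Particle Dual Averaging (PDA; Nitanda et al., 2021) and Particle Stochastic Dual Coordinate Ascent (P-SDCA; Oko et al., 2022).

These algorithms return a finite network whose neurons are sampled from a Gibbs distribution. Theorem 5 of Nishikawa et al. bounds the resulting error by $O(M^{-1/2})$, uniformly in the input. Output accuracy $\epsilon$ therefore costs about $\epsilon^{-2}$ neurons, in every iteration and again at prediction time.

Independent sampling cannot do better, but other methods might. The optimum is a Gaussian integral of a smooth function, and the influence of the $k$-th coordinate decays quickly. In any fixed dimension, quadrature converges faster than every power of $M$ when all derivatives of the activation are bounded. We ask whether the Monte Carlo rate in infinite dimensions is a limitation of the algorithms or of all narrow networks.

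**Our contributions.** Both cases occur. Let $\gamma$ be the input smoothness in Assumption 1 below, and set
$$r:=4+2\gamma,\qquad s_c:=\frac{r+1}{2}=\gamma+\frac52 .$$
An activation $\sigma$ has *Gevrey order* $s\ge1$ if $\|\sigma^{(j)}\|_\infty\le C^{j+1}(j!)^s$ for all $j\ge 0$. For example, $\tanh$ has order $1$. Under Assumption 1 and for fixed regularization, we prove the following about the optimal predictor $h_*$.

- For every $s>s_c$ there is an increasing sigmoidal activation of order $s$ for which the exponent $1/2$ cannot be improved (Theorem 3). The bound holds against arbitrary sums of $M$ continuous ridge functions, for every data distribution with $h_*(0)\ne0$.
- For every activation of order $s<s_c$, the error is at most $M^{-r+o(1)}$ with free output weights. In the mean-field normalization it is at most $M^{-(r-1)/2+o(1)}$, and at most $M^{-r+o(1)}$ if $s<s_c-1$ (Theorem 7).
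- The exponent $r$ is optimal under a nondegeneracy condition (Theorem 5). For $\tanh$, it suffices that $h_*\not\equiv0$.
- For $s<s_c$ and $n$ training points, dual ascent on precomputed particles reaches output accuracy $\epsilon$ in $n\epsilon^{-1/r-o(1)}$ scalar operations (Theorem 9).

Nishikawa et al. assume $1/2<\gamma<2$. In that range, a perturbation of $\tanh$ that is arbitrarily small in any prescribed number of derivatives lowers the best exponent from more than $5$ to $1/2$.

**Other related works.** For finite-dimensional mean-field Langevin dynamics, Suzuki et al. (2023) and Nitanda (2024) obtain particle error $O(1/M)$ in the objective, which corresponds to the Monte Carlo rate for the output. Chen et al. (2026) reduce the cost of particle interactions by thinning.

The rate $M^{-1/2}$ for convex hulls of neurons is classical (Barron, 1993), and Siegel and Xu (2021) prove sharp lower bounds for the worst function in such a hull. Those bounds do not apply to an individual regularized optimum, whose density with respect to the prior is smooth and bounded. The closest antecedents of our lower bound are Oskolkov (1997) and Konovalov et al. (2008), who compare ridge and polynomial approximation of radial functions in fixed dimension. We use their idea, together with the annihilation of ridge functions by differential operators (Lin and Pinkus, 1993). Our target is not radial and the dimension must grow with $M$, so we need a test function with a dimension-free norm bound and a positivity property.

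Our upper bound uses a sparse grid (Smolyak, 1963). Dimension-independent rates for Gaussian integrals appear in Chen (2018) and, for holomorphic integrands, in Dũng et al. (2023). The latter work and Zech and Schwab (2020) use symmetry to improve the exponent, as we do. Conditions coupling Gevrey order with coordinate decay are used as sufficient conditions in quasi-Monte Carlo theory (Chernov and Lê, 2024; Guth and Kaarnioja, 2024). Here we locate the exact threshold for network approximation, and we control the weights so that the rule fits the mean-field architecture.

## 2 The regularized optimum and its finite-width approximation

This section recalls the model of Nishikawa et al. (2022) and defines the errors that we study.

**Neural network model.** Let $\mathcal H$ have orthonormal basis $(e_k)_{k\ge0}$, and let $\mathcal H_0=e_0^\perp$. A neuron with parameter $\theta=ae_0+w$, $w\in\mathcal H_0$, computes
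$$h_\theta(x)=\tanh(a)\,\sigma(\langle w,x\rangle).$$
For a distribution $\pi$ on $\mathcal H$, write $h_\pi=\mathbb E_\pi[h_\theta]$.

**Objective.** Under the prior $\nu$, the coordinates of $\theta$ are independent with laws $N(0,\mu_k/\lambda_1)$. For a population or empirical data distribution $\mathcal D$, the objective is
$$\mathcal L(\pi)=\mathbb E_{\mathcal D}[\ell(h_\pi(X),Y)]+\lambda_2\mathrm{KL}(\pi\|\nu).$$

**Assumption 1.**

**(A1)** $\mu_k\asymp k^{-2}$ for $k\ge1$, and $\mu_0>0$.

**(A2)** $\ell(\cdot,y)$ is convex and 1-smooth, and $\ell(0,y)$ and $\partial_z\ell(0,y)$ are bounded in $y$.

**(A3)** $\sigma$ and each of its derivatives are bounded.

**(A4)** $X$ lies in $\mathcal G=\{x\in\mathcal H_0:\sum_k\mu_k^{-1-\gamma}x_k^2\le B^2\}$, where $\gamma>-1/2$. In particular, $r>3$.

**Notations.** Set $u_k=x_k/(B\mu_k^{(1+\gamma)/2})$ and $v_k=B\mu_k^{(1+\gamma)/2}w_k$. Then $\langle w,x\rangle=\langle v,u\rangle$, and $\mathcal G$ becomes the unit ball $U$ of $\ell^2$. Under the prior,
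$$v_k\sim\nu_k:=N(0,t_k),\qquad t_k=B^2\mu_k^{2+\gamma}/\lambda_1\asymp k^{-r}.$$
We identify $x$ with $u$ from now on. Constants, and thresholds such as "large $M$", may depend on the fixed problem, including $\lambda_1,\lambda_2>0$.

Let $\bar g=\sup\{|\partial_z\ell(z,y)|:|z|\le\|\sigma\|_\infty+1\}$. For a measurable $\chi$ with $|\chi|\le1$, and a signed measure $\Xi$ on $U$ with $\|\Xi\|_{\rm TV}\le\bar g$, define
$$\Phi_\chi(z)=\mathbb E_\nu\big[\chi(a)e^{-z\tanh(a)/\lambda_2}\big],\qquad G(v)=\int\sigma(\langle v,u\rangle)\,\Xi(\mathrm du).\tag{1}$$

The following description of the optimum is standard (see Nitanda et al., 2022). Appendix A gives a proof for our setting.

**Lemma 2.** *Under Assumption 1, $\mathcal L$ has a unique minimizer $\pi_*$. With $h_*=h_{\pi_*}$, it is characterized by*
$$\frac{\mathrm d\pi_*}{\mathrm d\nu}\propto e^{-\tanh(a)G(v)/\lambda_2},\qquad G(v)=\mathbb E_{\mathcal D}\big[\partial_z\ell(h_*(X),Y)\,\sigma(\langle v,X\rangle)\big].$$
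*Consequently,*
$$h_*(u)=\mathbb E_\nu[f(v)\sigma(\langle v,u\rangle)],\qquad f=\frac{\Phi_{\tanh}(G)}{\mathbb E_\nu\Phi_1(G)},\tag{2}$$
*and $f$ is bounded and Lipschitz on $\ell^2$.*

**Approximation errors.** We consider three classes of width $M$:
$$\mathcal N_M=\Big\{\frac1M\sum_{m=1}^Mh_{\theta_m}\Big\},\quad
\mathcal F_M=\Big\{\sum_{m=1}^Mc_m\sigma(\langle w_m,\cdot\rangle)\Big\},\quad
\mathcal R_M=\Big\{\sum_{m=1}^M\varphi_m(\langle w_m,\cdot\rangle)\Big\}.$$
Here $c_m\in\mathbb R$ and the $\varphi_m$ are arbitrary continuous functions. The uniform distances on $\mathcal G$ from $h_*$ to these classes are denoted by
$$E_M^{\rm mf}\ge E_M^{\rm free}\ge E_M^{\rm ridge}.$$

## 3 Lower bounds for all networks of a given width

**The activation.** For $s\ge1$ and $\varepsilon>0$, define
$$\sigma_{s,\varepsilon}(z)=\tanh z+\varepsilon\int_1^\infty e^{-\beta z^2}e^{-\beta^{\vartheta}}\,\mathrm d\beta,\qquad\vartheta=\frac1{2s-1}.\tag{3}$$
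This function has Gevrey order $s$, and it is increasing for small $\varepsilon$ (Appendix B.1). Each of its derivatives converges uniformly to that of $\tanh$ as $\varepsilon\to0$.

**The test distribution.** For $d\ge1$, let $R_d^2=\min_{d<k\le2d}t_k$. Map the unit ball $\mathbb B^d\subset\mathbb R^d$ into $U$ by
$$u(y)_{d+j}=R_d\,y_j/\sqrt{t_{d+j}}\qquad(1\le j\le d),\tag{4}$$
with all other coordinates zero. Let $P_d$ be the image of the uniform distribution, and let $P^\circ=\sum_{d\ge1}2^{-d}P_d$.

**Theorem 3.** *Suppose that Assumption 1 holds, $\sigma=\sigma_{s,\varepsilon}$ with $s>s_c$, and $h_*(0)\ne0$. Then, for all large $M$,*
$$M^{-\frac12-\frac{C}{\log\log M}}\le\inf_{H\in\mathcal R_M}\|H-h_*\|_{L^2(P^\circ)}\le E_M^{\rm ridge}\le E_M^{\rm mf}\le CM^{-1/2}.$$

The proof is in Appendix B.3. Given any $M$ directions, we construct a test function orthogonal to all ridge functions in those directions. Its correlation with every neuron $\sigma_{s,\varepsilon}(\langle v,\cdot\rangle)$ is nonnegative, which prevents cancellation in (2).

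Since $h_*(0)=\sigma(0)\mathbb E_{\pi_*}[\tanh a]$, the hypothesis says that the mean output weight is nonzero. It can be met for any input distribution.

**Proposition 4.** *Assume (A1), and let $\sigma=\sigma_{s,\varepsilon}$ and $\ell(z,y)=(z-y)^2/2$. For every distribution of $X$ satisfying (A4), there are labels $Y\in[-1,1]$ for which $h_*(0)\ne0$.*

Taking $X\sim P^\circ$, $1/2<\gamma<2$ and $s>s_c$ gives an instance satisfying all the assumptions of Nishikawa et al. On this instance no algorithm that returns a two-layer network improves their exponent, even in $L^2$ of the input distribution.

**A limit for smoother activations.** The second lower bound requires the following condition.

**(N)** There is $u_0$ with $\|u_0\|\le1/2$ and $\mathbb E_\nu[f(v)\sigma''(\langle v,u_0\rangle)]\ne0$.

**Theorem 5.** *Under Assumption 1 and (N), there is $c>0$ such that, for all large $M$, every function $H$ of $M$ linear functionals of the input satisfies*
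$$\sup_{\mathcal G}|H-h_*|\ge cM^{-r}.$$
*Condition (N) holds if $\sigma=\tanh$ and $h_*\not\equiv0$. It also holds if $\sigma=\sigma_{s,\varepsilon}$ and $h_*(0)\ne0$.*

This covers deep networks whose first layer has width $M$, and Galerkin truncations to $M$ coordinates. Proposition 4 and Theorem 5 are proved in Appendices B.4 and B.5.

## 4 Optimal approximation below the threshold

We now replace the expectation in (2) by a quadrature rule that does not depend on the data. Let $\mathcal S$ consist of all functions
$$F(v)=\Phi_\chi(G(v))\,S(v),$$
where $\chi$ and $G$ are as in (1), and $S$ is either $1$ or $\sigma(\langle\cdot,u\rangle)$ for some $u\in U$.

**Proposition 6.** *Under Assumption 1, let $\sigma$ have Gevrey order $s<s_c$. For large $N$ there is a signed measure $\mathcal Q_N$ of total mass one, depending only on $N$, $s$ and $(t_k)$, with the following properties.*

*(a) It has at most $N^{1+o(1)}$ atoms, each with $O(\log N)$ nonzero coordinates.*

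*(b) $\sup_{F\in\mathcal S}|\mathcal Q_NF-\mathbb E_\nu F|\le CN^{-r}\log N$.*

*(c) If $s<s_c-1$, then $\|\mathcal Q_N\|_{\rm TV}\to1$.*

The construction shows where the threshold comes from. We use derivatives up to order about $\log N$, and their growth is offset by the decay of $t_k$ once $k^r\gg(\log N)^{2s-1}$. The remaining coordinates receive a full product rule. When $2s-1<r$, that rule has only $N^{o(1)}$ nodes.

**Theorem 7.** *Under Assumption 1, let $\sigma$ have Gevrey order $s<s_c$. Then*
$$E_M^{\rm free}\le M^{-r+o(1)},\qquad E_M^{\rm mf}\le M^{-(r-1)/2+o(1)}.$$
*If $s<s_c-1$, then also $E_M^{\rm mf}\le M^{-r+o(1)}$.*

Both results are proved in Appendix C. Combining Theorems 3, 5 and 7 gives exact exponents.

**Corollary 8.** *Suppose that Assumption 1 holds.*

*(i) If $\sigma=\tanh$ and $h_*\not\equiv0$, all three errors equal $M^{-(4+2\gamma)+o(1)}$.*

*(ii) If $\sigma=\sigma_{s,\varepsilon}$ and $h_*(0)\ne0$, then*
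$$\lim_{M\to\infty}\frac{\log(1/E_M^{\rm free})}{\log M}=\begin{cases}4+2\gamma,&s<\gamma+5/2,\\ 1/2,&s>\gamma+5/2.\end{cases}$$

**Remark.** The approximation proofs use only that $\pi_*$ is a Gibbs distribution with $G$ of the form (1). They therefore also apply to each intermediate target distribution of PDA and P-SDCA.

## 5 Dual ascent on fixed particles

In the finite-sample setting, a network achieving the faster rate can be computed without sampling.

**Algorithm description.** Let $\mathcal D$ be uniform on $(u^i,y_i)_{i=1}^n$. For $g\in\mathbb R^n$, put $G_g(v)=\frac1n\sum_ig_i\sigma(\langle v,u^i\rangle)$ and
$$\hat h_g(u)=\frac{\mathcal Q_N[\Phi_{\tanh}(G_g)\,\sigma(\langle\cdot,u\rangle)]}{\mathcal Q_N[\Phi_1(G_g)]}.$$
This network has one neuron for each atom of $\mathcal Q_N$. Starting from $g^{(0)}=0$, with $\eta=\lambda_2/(1+\|\sigma\|_\infty^2)$, we apply a full-batch form of the P-SDCA update:
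$$g_i^{(t+1)}=\operatorname*{argmax}_{z}\Big\{-\ell^*(z,y_i)+z\,\hat h_{g^{(t)}}(u^i)-\frac{(z-g_i^{(t)})^2}{2\eta}\Big\}.\tag{5}$$
Here $\ell^*$ is the convex conjugate in the first argument.

**Convergence analysis.** The rule $\mathcal Q_N$ is precomputed. We count arithmetic operations, evaluations of the scalar functions $\sigma,\Phi_1,\Phi_{\tanh}$, and the scalar maximization in (5) at unit cost.

**Theorem 9.** *Under Assumption 1, let $\sigma$ have Gevrey order $s<s_c$. For small $\epsilon$, one can choose $N$ and $T=O(\log(1/\epsilon))$ so that*
$$\sup_{\mathcal G}|\hat h_{g^{(T)}}-h_*|\le\epsilon .$$
*The width is at most $\epsilon^{-1/r-o(1)}$ and the cost is at most $n\epsilon^{-1/r-o(1)}$, uniformly over $n$ and the sample.*

The proof is in Appendix D. By Theorem 5, the exponent of the width is optimal under (N).

## 6 Conclusion

Under the assumptions of Nishikawa et al., the particle exponent $1/2$ is optimal. For $\tanh$ and any nonzero optimum, the best exponent is instead $4+2\gamma$, and the transition occurs at Gevrey order $\gamma+5/2$. We have not determined the rate at $s=s_c$, or the exact exponent of $E_M^{\rm mf}$ for $s_c-1\le s<s_c$. All results are asymptotic in the width at fixed regularization, and they do not improve the dependence on $1/\lambda_2$.

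# Appendix

## A Missing proofs in Section 2

*Proof of Lemma 2.* Sublevel sets of the KL divergence are closed, convex and uniformly integrable in $L^1(\nu)$, hence weakly sequentially compact. Along a weakly convergent sequence of densities, $h_\pi$ converges pointwise and boundedly, so the risk converges. A minimizer therefore exists, and it is unique by strict convexity.

Given $\pi$, put $g=\partial_z\ell(h_\pi(X),Y)$. Then $\pi$ minimizes $\mathcal L$ if and only if it minimizes
$$\pi'\mapsto\mathbb E_{\mathcal D}[g\,h_{\pi'}(X)]+\lambda_2\mathrm{KL}(\pi'\|\nu).$$
Sufficiency follows from convexity of $\ell$. For necessity, differentiate the risk along the segment from $\pi$ to $\pi'$ and use convexity of the KL divergence. By the Gibbs variational principle, the displayed functional is minimized by the stated density.

Integrating out $a$ gives (2). Finally, $G$ is bounded and Lipschitz, and $\Phi_{\tanh}$ is smooth. ∎

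## B Missing proofs in Section 3

### B.1 Regularity of the activation

For $\xi\sim N(0,1)$ we have $e^{-\beta z^2}=\mathbb E e^{i\sqrt{2\beta}\xi z}$ and $\mathbb E|\xi|^j\le\sqrt{2^jj!}$. The $j$-th derivative of the integral in (3) is thus bounded by
$$2^j\sqrt{j!}\int_0^\infty\beta^{j/2}e^{-\beta^\vartheta}\mathrm d\beta=\frac{2^j\sqrt{j!}}{\vartheta}\,\Gamma\Big(\frac{j/2+1}{\vartheta}\Big)\le C^{j+1}(j!)^s.$$
The function $\tanh$ has Gevrey order $1$ by Cauchy's estimate on a strip. The first derivative of the integral has absolute value at most $C|z|e^{-z^2}\le C'\tanh'(z)$, which gives monotonicity for small $\varepsilon$.

### B.2 Auxiliary results

Fix $d\ge3$ and $q\ge1$. In this subsection and the next, $(\cdot,\cdot)$ and $\|\cdot\|_2$ refer to the uniform probability measure on $\mathbb B^d$. Set
$$p=\frac d2-1,\qquad V(\tau)=\tau^{q+p}(1-\tau)^q,\qquad J(\tau)=\frac{\tau^{-p}V^{(q)}(\tau)}{q!},\qquad\psi_0(y)=J(|y|^2)\mathbf 1_{\mathbb B^d}(y).$$
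The function $J$ is a Jacobi polynomial of degree $q$. The variable $|y|^2$ has density $\frac d2\tau^p$ on $[0,1]$. Integration by parts therefore gives, for smooth $A$,
$$\big(\psi_0,A(|y|^2)\big)=\frac{d}{2\,q!}\int_0^1(-1)^qA^{(q)}(\tau)V(\tau)\,\mathrm d\tau.\tag{6}$$
We have
$$(-1)^qJ^{(q)}=\frac{\Gamma(2q+p+1)}{\Gamma(q+p+1)},\qquad\int_0^1V=\frac{q!\,\Gamma(q+p+1)}{\Gamma(2q+p+2)}.$$
Taking $A=J$ in (6) yields $\|\psi_0\|_2^2=\frac{d/2}{2q+d/2}\le1$.

**Lemma 10.** *Let $\omega_1,\dots,\omega_M\in S^{d-1}$, with $2M\le D:=\binom{q+d-1}{d-1}$. There are $Q:S^{d-1}\to[0,1]$ and $\psi$ with $\|\psi\|_2\le1$ such that $Q$ has mean at least $1/2$, $Q(\omega_m)=0$ for all $m$, and*
$$\big(\psi,\varphi(\omega\cdot y)\big)=Q(\omega)\,\big(\psi_0,\varphi(\omega\cdot y)\big)\tag{7}$$
*for every $\omega\in S^{d-1}$ and every continuous $\varphi$.*

*Proof.* Homogeneous polynomials of degree $q$ form a $D$-dimensional rotation-invariant subspace of $L^2(S^{d-1})$, with the normalized surface measure. For an orthonormal basis $(Y_i)$, the sum $\sum_iY_i^2$ does not depend on the basis. It is therefore rotation invariant, and equals $D$ on the sphere. Choose a basis whose first $D-M$ elements vanish at every $\omega_m$, and put
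$$Q=\frac1D\sum_{i\le D-M}Y_i^2 .$$
This homogeneous polynomial of degree $2q$ has the required range, zeros and mean.

The function $\phi=(1-|y|^2)_+^{2q}$ belongs to the Sobolev space $H^{2q}(\mathbb R^d)$. On the ball, $\Delta^q\phi$ is a nonzero polynomial of degree $q$ in $|y|^2$. Integration by parts shows that it is orthogonal to $|y|^{2j}$ for $j<q$. By (6), $\psi_0$ has the same properties, so we can rescale $\phi$ to obtain $\Delta^q\phi=\psi_0$.

Define $\psi=Q(\partial)\phi$, which is supported on the ball. Since $0\le Q(\zeta)\le|\zeta|^{2q}$ on $\mathbb R^d$, Plancherel's theorem gives $\|\psi\|_2\le\|\psi_0\|_2\le1$. For smooth $\varphi$, both sides of (7) equal $Q(\omega)(\phi,\varphi^{(2q)}(\omega\cdot y))$. The continuous case follows by uniform approximation on $[-1,1]$. ∎

### B.3 Proof of Theorem 3

**Step 1: parameters.** The inequality $s>s_c$ is equivalent to $r\vartheta<1$. Put
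$$\delta=\min\Big\{1,\frac{1-r\vartheta}{2\vartheta}\Big\},\qquad n_d=\lceil d^\delta\rceil .$$
Let $d$ be the least integer with $n_d^{d-1}\ge2M$, and write $n=n_d$, $q=nd$ and $R=R_d$. Then $d\to\infty$ with $M$. Minimality gives $n_{d-1}^{d-2}<2M$, and $2\le n\le\min\{d,2n_{d-1}\}$. Since also $R^2\asymp d^{-r}$, we obtain
$$d\le\frac{C\log M}{\log\log M},\qquad n^{d}\le e^{Cd}M,\qquad(n^2/R^2)^\vartheta\le Cd.\tag{8}$$
Moreover, $D=\prod_{j=1}^{d-1}(1+q/j)\ge n^{d-1}\ge2M$.

**Step 2: testing the network.** Let $H\in\mathcal R_M$. The map (4) is linear, so $H(u(y))$ is a sum of $M$ ridge functions of $y$. Apply Lemma 10 to their directions, assigning any direction to a constant term. Then $(\psi,H\circ u)=0$, and hence
$$\|H-h_*\|_{L^2(P_d)}\ge|(\psi,h_*\circ u)|.$$

Under $\nu$, the vector $\xi=(v_{d+j}/\sqrt{t_{d+j}})_{j\le d}$ is standard Gaussian, and $\langle v,u(y)\rangle=R\,\xi\cdot y$. Define
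$$f_d(\xi)=\mathbb E_\nu[f\mid\xi],\qquad\Psi(z)=\big(\psi_0,\sigma(Rz\,\omega\cdot y)\big).$$
The function $\Psi$ does not depend on the unit vector $\omega$, and $|\Psi|\le\|\sigma\|_\infty$. By (2) and (7),
$$(\psi,h_*\circ u)=\mathbb E\big[f_d(\xi)\,Q(\xi/|\xi|)\,\Psi(|\xi|)\big].\tag{9}$$

**Step 3: positivity and size of $\Psi$.** Average the definition of $\Psi$ over $\omega$. The odd term $\tanh$ disappears, leaving $\Psi(z)=(\psi_0,A_z(|y|^2))$ with
$$A_z(\tau)=\varepsilon\int_1^\infty\mathbb E_\omega\big[e^{-\beta R^2z^2(\omega\cdot e)^2\tau}\big]e^{-\beta^\vartheta}\mathrm d\beta,$$
where $e$ is any unit vector. Since $(-1)^qA_z^{(q)}\ge0$, equation (6) shows that $\Psi\ge0$.

For independent $\omega$ and $\xi$, the variable $|\xi|\,\omega\cdot e$ is standard normal. Averaging the inner expectation over $z=|\xi|$ therefore gives $(1+\kappa\tau)^{-1/2}$, where $\kappa=2\beta R^2$. Let $c_q=\frac1{q!}\prod_{j=0}^{q-1}(j+\frac12)\ge\frac1{2q}$. Then (6) yields
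$$\bar\Psi:=\mathbb E\Psi(|\xi|)=\frac{\varepsilon d\,c_q}{2}\int_1^\infty e^{-\beta^\vartheta}\int_0^1\tau^p(1-\tau)^q\Big(\frac{\kappa\tau}{1+\kappa\tau}\Big)^q\frac{\mathrm d\tau\,\mathrm d\beta}{\sqrt{1+\kappa\tau}}.$$

Restrict the integrals to $\tau\in[\frac1{2n},\frac1n]$ and $\beta\in[\frac{n^2}{2R^2},\frac{n^2}{R^2}]$. For large $d$, the second interval lies in $[1,\infty)$ and has length at least one. On this region $n/2\le\kappa\tau\le2n$, so
$$(1-\tau)^q\ge4^{-d},\qquad\Big(\frac{\kappa\tau}{1+\kappa\tau}\Big)^q\ge e^{-2d},\qquad\frac1{\sqrt{1+\kappa\tau}}\ge\frac1{\sqrt{3n}}.$$
The integral of $\tau^p$ over the first interval is at least $(2n)^{-d/2}$. Using (8),
$$\bar\Psi\ge e^{-Cd}n^{-d/2}\ge e^{-C'd}M^{-1/2}.\tag{10}$$

**Step 4: the Gibbs factor.** Let $\bar f=\mathbb E_\nu f=h_*(0)/\sigma(0)\ne0$. Because $f$ is Lipschitz and $t_k\le Cd^{-r}$ for $k>d$,
$$|f_d(\xi)-\bar f|\le Cd^{-r/2}(|\xi|+\sqrt d).$$
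As $r>2$, for large $d$ we have $f_d/\bar f\ge1/2$ on $\{|\xi|\le d\}$. The complement has probability at most $e^{-d^2/4}$ by Gaussian concentration.

All factors in (9) are bounded, $Q$ and $\Psi$ are nonnegative, and $\xi/|\xi|$ is independent of $|\xi|$. Therefore
$$\frac{(\psi,h_*\circ u)}{\bar f}\ge\frac12\mathbb E[Q]\,\bar\Psi-Ce^{-d^2/4}\ge\frac{\bar\Psi}{8}.$$
The last inequality holds for large $d$, since (10) gives $\bar\Psi\ge e^{-Cd\log d}$. Finally, $P^\circ\ge2^{-d}P_d$, so
$$\|H-h_*\|_{L^2(P^\circ)}\ge2^{-d/2}|\bar f|\,\bar\Psi/8\ge e^{-Cd}M^{-1/2}.$$
The lower bound follows from (8).

**Step 5: the upper bound.** Draw $M$ neurons independently from $\pi_*$. Symmetrization and the contraction inequality, applied to $z\mapsto\tanh(a_m)(\sigma(z)-\sigma(0))$, bound the expected uniform error by
$$\frac{2|\sigma(0)|+4\|\sigma'\|_\infty(\mathbb E_{\pi_*}\|v\|^2)^{1/2}}{\sqrt M}.$$
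The moment is finite because $\mathrm d\pi_*/\mathrm d\nu$ is bounded and $\sum_kt_k<\infty$. ∎

### B.4 Proof of Proposition 4

Let $S(v)=\mathbb E_X\sigma(\langle v,X\rangle)$. By symmetry of $\nu$ and positivity of the integral in (3), we have $\mathbb E_\nu S>0$. For $c>0$, let $\mathrm d\pi_c/\mathrm d\nu\propto e^{c\tanh(a)S(v)/\lambda_2}$. As $c\to0$,
$$\|h_{\pi_c}\|_\infty=O(c),\qquad h_{\pi_c}(0)=\frac{c\,\sigma(0)}{\lambda_2}\,\mathbb E_\nu[\tanh^2a]\,\mathbb E_\nu S+O(c^2).$$
Fix a small $c$ and set $Y=h_{\pi_c}(X)+c$. Then $|Y|\le1$, $h_{\pi_c}(0)>0$, and $\partial_z\ell(h_{\pi_c}(X),Y)=-c$. Lemma 2 gives $\pi_*=\pi_c$. ∎

### B.5 Proof of Theorem 5

Choose $\zeta$ of norm $1/2$, supported on the coordinates $M+1,\dots,2M+1$, on which all $M$ functionals vanish. Then $u_0\pm\zeta\in U$ and $H(u_0\pm\zeta)=H(u_0)$.

Write $\langle v,\zeta\rangle=\tau\xi$, where $\xi$ is standard normal and $\tau^2=\sum_kt_k\zeta_k^2\asymp M^{-r}$. Put $F=f\,\sigma''(\langle\cdot,u_0\rangle)$. Taylor's formula in (2) gives
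$$h_*(u_0+\zeta)+h_*(u_0-\zeta)-2h_*(u_0)=\tau^2\mathbb E_\nu[F\xi^2]+O(\tau^4).$$
The variable $F_M=\mathbb E_\nu[F\mid v_1,\dots,v_M]$ is independent of $\xi$. By martingale convergence,
$$|\mathbb E_\nu[F\xi^2]-\mathbb E_\nu F|\le\sqrt3\,\|F-F_M\|_{L^2(\nu)}\to0,$$
uniformly in $\zeta$. By (N), the second difference of $h_*$ has absolute value at least $4cM^{-r}$ for some $c>0$ and all large $M$. The second difference of $H$ is zero, which proves the bound.

For $\sigma=\sigma_{s,\varepsilon}$ we have $\sigma''(0)<0$, so $u_0=0$ satisfies (N) whenever $h_*(0)\ne0$.

For $\sigma=\tanh$, suppose that (N) fails. Fix $u\in U$ and let $Z=\langle v,u\rangle$. Differentiating $\mathbb E_\nu[f\tanh''(zZ)]=0$ at $z=0$ gives
$$\tanh^{(j+2)}(0)\,\mathbb E_\nu[fZ^j]=0\qquad(j\ge0).$$
All odd derivatives of $\tanh$ at zero are nonzero, so $f$ is orthogonal to every odd polynomial in $Z$. The Hermite expansion of $\tanh Z$ contains only odd polynomials and converges in $L^2$. Hence $h_*(u)=0$ for every $u\in U$. ∎

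## C Missing proofs in Section 4

Throughout this section, $\alpha$ is a finitely supported multi-index and $\sigma$ has Gevrey order $s<s_c$.

### C.1 Auxiliary results

**Lemma 11.** *There is $C_1$ such that, for all $F\in\mathcal S$ and $q\ge0$,*
$$\sum_{|\alpha|=q}\frac{\|\partial^{2\alpha}F\|_\infty}{\alpha!}\le C_1^{q+1}(q!)^{2s-1}.$$

*Proof.* Let $(i_1,\dots,i_{2q})=(k_1,k_1,\dots,k_q,k_q)$, and write $\partial_I=\prod_{l\in I}\partial_{i_l}$. The product and chain rules give
$$\partial_{k_1}^2\cdots\partial_{k_q}^2F=\sum\partial_{I_0}S\cdot\Phi_\chi^{(j)}(G)\prod_{m=1}^j\partial_{I_m}G.$$
The sum runs over subsets $I_0\subset\{1,\dots,2q\}$ and partitions $\{I_1,\dots,I_j\}$ of the complement. We have $|\Phi_\chi^{(j)}(G)|\le C^{j+1}$ and
$$|\partial_IG|\le C^{|I|+1}(|I|!)^s\int\prod_{l\in I}|u_{i_l}|\,|\Xi|(\mathrm du).$$
The same bound holds for $S$, with a point mass in place of $|\Xi|$.

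Now sum over $k_1,\dots,k_q$. Each index occurs exactly twice in the product of the integrands, and $\sum_k|u_k||u'_k|\le1$ for $u,u'\in U$. Thus
$$\sum_{k_1,\dots,k_q}\|\partial_{k_1}^2\cdots\partial_{k_q}^2F\|_\infty\le C^{q+1}\sum\prod_{m=0}^j(|I_m|!)^s\le C^{q+1}\,4^q\,((2q)!)^s.$$
For the last inequality, there are $4^q$ ordered sequences of block sizes. Each has $(2q)!/\prod_m|I_m|!$ ordered realizations, and $\prod_m|I_m|!\le(2q)!$.

Each $\alpha$ occurs $q!/\alpha!$ times on the left, and $(2q)!\le4^q(q!)^2$. This proves the claim. ∎

**Lemma 12.** *Let $0<\delta<1$. A network $\sum_{m=1}^{M'}c_m\sigma(\langle w_m,\cdot\rangle)$ with $\sum_m|c_m|\le1-\delta$ belongs to $\mathcal N_M$ for every $M\ge M'/\delta$.*

*Proof.* Use $n_m=\lfloor M|c_m|\rfloor+1$ copies of $w_m$, each with $\tanh a=Mc_m/n_m\in(-1,1)$. This takes at most $(1-\delta)M+M'\le M$ neurons. Give the remaining neurons $a=0$. ∎

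### C.2 Proof of Proposition 6

**Parameters.** Fix $\iota\in(0,1)$ with $\iota r>2s-1$. If $s<s_c-1$, also require $\iota(r-1)>2s$. Set
$$L=\lfloor\log_2N\rfloor+1,\qquad K=\lceil L^\iota\rceil,\qquad\rho=\frac{L^{-s}}{\log L},\qquad A=C_1L^{2s-1}.$$
For large $N$,
$$AL\rho^2\le2^{-r},\qquad At_k\le2^{-r-1}(K/k)^r\quad(k>K).\tag{11}$$

**The first $K$ coordinates.** Split $[-L,L]$ into $\lceil2L/\rho\rceil$ equal intervals. On each, replace the restriction of $\nu_k$ by its $L$-point Gauss rule. This rule has positive weights, has nodes in the interval, and is exact in degree at most $2L-1$. Move the mass outside $[-L,L]$ to zero, and call the resulting probability measure $\tilde\nu_k$.

By Taylor's formula, Lemma 11 and (11), replacing $\nu_k$ by $\tilde\nu_k$ changes the integral of $F\in\mathcal S$ by at most
$$2\rho^{2L}\|\partial_k^{2L}F\|_\infty+Ce^{-cL^2}\le2C_1(AL\rho^2)^L+Ce^{-cL^2}\le CN^{-r}.$$
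Doing this for all $k\le K$ costs at most $CKN^{-r}$. The product rule has at most $(CL^2/\rho)^K=N^{o(1)}$ atoms.

**One coordinate $k>K$.** Let $p_j(z)=\prod_{i=0}^{j-1}(z^2-i^2\rho^2)$, and let $\delta_\rho^{2j}$ be the central difference of order $2j$ and step $\rho$. Define signed measures by
$$\Delta_{k,j}\varphi=\frac{\mathbb E_\nu p_j(v_k)}{(2j)!\,\rho^{2j}}\,\delta_\rho^{2j}\varphi(0),\qquad R_{k,j}=\nu_k-\sum_{i<j}\Delta_{k,i}.$$
Thus $\Delta_{k,0}$ is the point mass at zero. For $j\ge1$, the measure $\Delta_{k,j}$ has mass zero and at most $2j+1$ atoms.

For $j\ge1$, the polynomial $\sum_{i<j}p_i(z)\,\delta_\rho^{2i}\varphi(0)/((2i)!\rho^{2i})$ interpolates the even part of $\varphi$ at $0,\pm\rho,\dots,\pm(j-1)\rho$. By evenness, it also matches the first derivative at zero. The Hermite remainder formula bounds its error by $|p_j(z)|\|\varphi^{(2j)}\|_\infty/(2j)!$. Since $\nu_k$ is symmetric and $|\delta_\rho^{2j}\varphi(0)|\le\rho^{2j}\|\varphi^{(2j)}\|_\infty$, we get
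$$\max\{|\Delta_{k,j}\varphi|,|R_{k,j}\varphi|\}\le b_{k,j}\|\varphi^{(2j)}\|_\infty,\qquad b_{k,j}:=\frac{\mathbb E_\nu|p_j(v_k)|}{(2j)!}.\tag{12}$$

For $1\le j\le L$, we have $|p_j(z)|\le z^{2j}+z^2(jL\rho^2)^{j-1}$. Gaussian moments and $(2j)!\ge j^jj!$ give
$$j!\,b_{k,j}\le t_k\big(t_k^{j-1}+(L\rho^2)^{j-1}\big).$$
By (11),
$$A^jj!\,b_{k,j}\le(2^jk/K)^{-r}.\tag{13}$$

**The rule and its size.** For $\alpha$ supported on $\{k>K\}$, let
$$W(\alpha)=\prod_{k:\alpha_k>0}\frac{2^{\alpha_k}k}{K},\qquad\Lambda=\{\alpha:W(\alpha)\le N\}.$$
The set $\Lambda$ is finite and downward closed, and $|\alpha|\le L-1$ on it. Define
$$\mathcal Q_N=\bigotimes_{k\le K}\tilde\nu_k\otimes\sum_{\alpha\in\Lambda}\bigotimes_{k>K}\Delta_{k,\alpha_k}.$$
Its mass is one, and each atom has at most $K+L$ nonzero coordinates. For every fixed $\delta>0$, the number of atoms of the second factor is at most
$$\sum_{\alpha\in\Lambda}\prod_k(2\alpha_k+1)\le N^{1+\delta}\prod_{k>K}\Big(1+(K/k)^{1+\delta}\sum_{j\ge1}\frac{2j+1}{2^j}\Big)\le N^{1+\delta}e^{5K/\delta}.$$
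Since $K=o(\log N)$, this proves (a).

**The error.** Fix the first $K$ coordinates of $F$. For $l\ge K$, let
$$T_l=\sum_{\substack{\alpha\in\Lambda\\ \operatorname{supp}\alpha\subset(K,l]}}\ \bigotimes_{K<k\le l}\Delta_{k,\alpha_k}\otimes\bigotimes_{k>l}\nu_k.$$
Then $T_K=\bigotimes_{k>K}\nu_k$. As $l\to\infty$, $T_lF$ converges to the second factor of $\mathcal Q_N$ applied to $F$, because $F$ is Lipschitz and $\sum_{k>l}t_k\to0$.

For each $\alpha'\in\Lambda$ supported on $(K,l-1]$, let $j\ge1$ be the least integer with $\alpha:=\alpha'+je_l\notin\Lambda$. Downward closure gives
$$T_{l-1}-T_l=\sum_{\alpha'}\ \bigotimes_{K<k<l}\Delta_{k,\alpha'_k}\otimes R_{l,j}\otimes\bigotimes_{k>l}\nu_k.$$
The indices $\alpha$ obtained from all pairs $(l,\alpha')$ are distinct. Each satisfies $W(\alpha)>N$ and $1\le|\alpha|\le L$. Applying (12) in each coordinate and then (13), we bound the corresponding term by
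$$\|\partial^{2\alpha}F\|_\infty\prod_{k:\alpha_k>0}b_{k,\alpha_k}\le N^{-r}A^{-|\alpha|}\frac{\|\partial^{2\alpha}F\|_\infty}{\alpha!}.$$
By Lemma 11, the sum of all terms is at most
$$N^{-r}\sum_{q=1}^LA^{-q}C_1^{q+1}(q!)^{2s-1}\le C_1LN^{-r}.$$
Adding the error from the first $K$ coordinates proves (b).

**The weights.** Suppose that $s<s_c-1$. Then
$$\sum_{k>K}t_k/\rho^2\le CK^{1-r}L^{2s}\log^2L\to0.$$
In particular, $t_k\le\rho^2$ for all $k>K$ when $N$ is large. For $j\ge1$, the product formula for $\sinh$ gives
$$\rho^{-2j}|p_j(\rho z)|\le((j-1)!)^2z^2\prod_{i\ge1}(1+z^2/i^2)\le((j-1)!)^2z^2e^{\pi|z|}.$$
The absolute values of the coefficients of $\delta_\rho^{2j}$ sum to $4^j$, and $4^j((j-1)!)^2/(2j)!\le2j^{-3/2}$. Hence $\sum_{j\ge1}\|\Delta_{k,j}\|_{\rm TV}\le Ct_k/\rho^2$, and
$$1\le\|\mathcal Q_N\|_{\rm TV}\le\prod_{k>K}(1+Ct_k/\rho^2)\to1.$$
This proves (c). ∎

### C.3 Proof of Theorem 7

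**Free weights.** Let $\mathcal Q_N$ have atoms $v^m$ and weights $q_m$. By (2) and Proposition 6(b), the network
$$\sum_mq_mf(v^m)\,\sigma(\langle v^m,u\rangle)$$
has uniform error $O(N^{-r}\log N)$. Its nodes are finitely supported, so they correspond to elements of $\mathcal H_0$. Taking $N=M^{1-\delta}$ for arbitrarily small $\delta>0$ proves the first bound.

**Mean-field normalization for $s<s_c-1$.** Let $f_+=\Phi_{|\tanh|}(G)/\mathbb E_\nu\Phi_1(G)$, so that $|f|\le f_+$. By Proposition 6(b,c),
$$\sum_m|q_mf(v^m)|\le\mathcal Q_Nf_++(\|\mathcal Q_N\|_{\rm TV}-1)\|f_+\|_\infty\to\mathbb E_{\pi_*}|\tanh a|<1.$$
Lemma 12 converts the network at the cost of a constant factor in width.

**Mean-field normalization for $s<s_c$.** We use the theorem of Richter (1957): given $J$ integrable real functions on a probability space, there is a probability measure with at most $J+1$ atoms that gives each of them the same integral.

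Keep $L$ and $K$ as above. Partition $[-L,L]^K$ into $N^{o(1)}$ cubes of side at most $K^{-r/2}$. Let $\Omega$ be the event that $(v_1,\dots,v_K)$ lies in this box, so that $\nu(\Omega^c)\le CN^{-r}$. On $\Omega$, let $c(v)$ be the center of the cube containing $(v_1,\dots,v_K)$, extended by zeros, and put $y=v-c(v)$. Since $(2j-1)!!\le2^jj!$,
$$\frac{\mathbb E_\nu[\mathbf 1_\Omega\,y^{2\alpha}]}{\alpha!}\le\prod_k\big(C\max\{k,K\}^{-r}\big)^{\alpha_k}.\tag{14}$$

Define $W'(\alpha)=\prod_k(2\max\{k,K\}/K)^{\alpha_k}$ and $\Lambda'=\{W'\le N\}$. Then $|\alpha|<L$ on $\Lambda'$. For fixed $\delta\in(0,1)$, summing geometric series gives
$$\sum_\alpha W'(\alpha)^{-1-\delta}\le e^{K+K/\delta}=N^{o(1)}.$$
Letting $\delta$ tend to zero, we obtain
$$|\Lambda'|\le N^{1+o(1)},\qquad\sum_{\alpha\notin\Lambda'}W'(\alpha)^{-r}\le N^{1-r+o(1)}.\tag{15}$$

Consider the truncated Taylor expansion
$$T(v,u)=\mathbf 1_\Omega\sum_{\alpha\in\Lambda'}\sigma^{(|\alpha|)}(\langle c(v),u\rangle)\frac{y^\alpha u^\alpha}{\alpha!}.$$
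The functions $T(\cdot,u)$, $u\in U$, all lie in one space $\mathcal V$ of piecewise polynomials, of dimension at most $N^{1+o(1)}$.

Apply Taylor's formula with Lagrange remainder of order $L$. Then use the Cauchy–Schwarz inequality in each degree, together with $\sum_{|\alpha|=q}u^{2\alpha}/\alpha!\le1/q!$. This gives $\sup_{u\in U}|\sigma(\langle v,u\rangle)-T(v,u)|\le e(v)$, where
$$e(v)=C\mathbf 1_{\Omega^c}+C\mathbf 1_\Omega\sum_{q=1}^L\Big(\sum_{|\alpha|=q,\ \alpha\notin\Lambda'}(CL^{2s-1})^q\,\frac{y^{2\alpha}}{\alpha!}\Big)^{1/2}.$$
Because $L^{2s-1}K^{-r}\to0$, inequality (14) bounds the expectation of each inner summand on $\Omega$ by $W'(\alpha)^{-r}$ for large $N$. Jensen's inequality, (15), and boundedness of $\mathrm d\pi_*/\mathrm d\nu$ now give
$$\mathbb E_{\pi_*}e\le N^{-(r-1)/2+o(1)}.$$

Apply Richter's theorem on $(\mathcal H,\pi_*)$ to $e$, to $|\tanh a|$, and to $\tanh(a)$ times each element of a basis of $\mathcal V$. The resulting measure $\hat\pi$ has at most $N^{1+o(1)}$ atoms. It integrates $\tanh(a)T(v,u)$ exactly for every $u$, so
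$$\sup_U|h_{\hat\pi}-h_*|\le\mathbb E_{\hat\pi}e+\mathbb E_{\pi_*}e=2\,\mathbb E_{\pi_*}e.$$
The absolute output weights of $h_{\hat\pi}$ sum to $\mathbb E_{\pi_*}|\tanh a|<1$. Lemma 12 and the choice $N=M^{1-\delta}$ complete the proof. ∎

## D Missing proofs in Section 5

*Proof of Theorem 9.* Define $h_g$ in the same way as $\hat h_g$, with $\mathbb E_\nu$ in place of $\mathcal Q_N$. Jensen's inequality gives $\Phi_1\ge1$. Hence, by Proposition 6, for large $N$ and $\|g\|_\infty\le\bar g$,
$$\sup_U|\hat h_g-h_g|\le\epsilon_N:=CN^{-r}\log N\le1.$$
The constant does not depend on the sample.

The objective in (5) is a sum of two concave functions, maximized at $\partial_z\ell(\hat h_{g^{(t)}}(u^i),y_i)$ and at $g_i^{(t)}$ respectively. Its maximizer lies between these points. By induction, $\|g^{(t)}\|_\infty\le\bar g$ for all $t$.

Use the norm $\|g\|_n^2=\frac1n\sum_ig_i^2$, and let $z(g)=(h_g(u^i))_{i\le n}$. The Jacobian of $z$ is $-1/(n\lambda_2)$ times the covariance matrix of $(h_\theta(u^i))_i$ under the Gibbs distribution associated with $G_g$. It is symmetric, with eigenvalues in $[-\|\sigma\|_\infty^2/\lambda_2,0]$. Thus $g\mapsto g+\eta z(g)$ is nonexpansive.

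Update (5) applies the proximal map of $\eta\ell^*(\cdot,y_i)$ to $g_i+\eta\hat h_g(u^i)$. Since $\ell^*$ is 1-strongly convex, this map is $(1+\eta)^{-1}$-Lipschitz. By Lemma 2, the vector $g^*_i=\partial_z\ell(h_*(u^i),y_i)$ satisfies $h_{g^*}=h_*$ and is a fixed point of the exact update. Therefore
$$\|g^{(t+1)}-g^*\|_n\le\frac{\|g^{(t)}-g^*\|_n+\eta\epsilon_N}{1+\eta},$$
and so
$$\|g^{(T)}-g^*\|_n\le(1+\eta)^{-T}\bar g+\epsilon_N.$$

The covariance formula for the derivative also gives
$$\sup_U|h_g-h_{g^*}|\le\lambda_2^{-1}\|\sigma\|_\infty^2\|g-g^*\|_n.$$
Accuracy $\epsilon$ is thus reached with $T=O(\log(1/\epsilon))$ and $N=\epsilon^{-1/r-o(1)}$. By Proposition 6(a), each iteration costs at most $nN^{1+o(1)}$ operations. ∎
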